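# Connected Subgraph Detection in Interdependent Networks: Polylogarithmic Depth per Iteration and Output Size Matching the Steiner Tree Ratio

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Finding one connected subgraph in each of several interdependent networks can be posed as minimization under block-structured constraints. For well-conditioned objectives, the GB-GHTP algorithm of Jie et al. converges geometrically and returns subgraphs of up to five times the target size. Its projections are sequential, so its parallel time grows linearly with the largest network. We improve both the parallel time and the size for connectivity constraints. We assume weak restricted strong convexity, with any condition number $\kappa$, on unions of $O(\kappa)$ feasible supports. 1) A deterministic algorithm halves the error, up to a gradient noise term, with $O(\kappa)$ gradient evaluations and projections. Each projection takes nearly linear work and polylogarithmic depth, and the output has at most $2+\varepsilon$ times the target size. 2) Any $\rho$-approximation algorithm for Steiner tree yields the size factor $(1+\varepsilon)\rho$. In both results the error bound is multiplied by $O(\varepsilon^{-1/2})$. Conversely, an estimator with size factor $\rho$ and an error bound of this kind yields a $\rho$-approximation for the smallest connected set containing given nodes. The main tool is a Lagrangian-multiplier-preserving $(2+\varepsilon)$-approximation for prize-collecting Steiner tree with polynomially bounded lengths, in nearly linear work and polylogarithmic depth.

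**INDEX TERMS** Subgraph detection, sparse optimization, interdependent networks, parallel algorithms, Steiner tree.

## I. INTRODUCTION

An attributed network is a graph $\mathbb G=(\mathbb V,\mathbb E)$ whose nodes carry measurements. Events such as congestion or contamination affect a small connected part of the graph, and subgraph detection asks for that part. Often several networks $\mathbb G^1,\dots,\mathbb G^K$ must be examined together, as with successive snapshots of a road system. Jie, Wang, Chen, Li and Wu [1] expressed this task as

$$\min_{x\in\mathbb R^N}F(x)\quad\text{s.t. the support of $x$ in $\mathbb G^k$ lies in a connected set of at most $s_k$ nodes, for all }k, \tag{1}$$

where $F$ scores the measurements and couples the networks.

Their algorithm, GB-GHTP, alternates optimization steps with the approximate head and tail projections of Hegde, Indyk and Schmidt [2]. Theorems 1 and 2 of [1] state that, for a sufficiently well-conditioned $F$, the iterates approach any feasible $x$ geometrically, up to an error proportional to a restricted norm of $\nabla F(x)$.

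This guarantee has two limitations. First, the reported subgraphs may have $5s_k$ nodes, so most reported nodes may be irrelevant. Second, the projections can be run in parallel only across networks. Within a network they simulate the Goemans–Williamson process [3] one event at a time. The parallel time of an iteration therefore contains the term $\max_k|\mathbb E^k|\log^3N_k$, however many processors are available [1, Remark 3].

We address both limitations. Our results concern the connectivity constraints in (1). They assume the weak restricted strong convexity (WRSC) of [1] on unions of $O(\kappa)$ feasible supports, where $\kappa$ is the condition number. Remark 1 compares this hypothesis with that of [1]. The contributions are the following.

- **Polylogarithmic depth.** We give deterministic head and tail projections with nearly linear work and polylogarithmic depth on every graph. For fixed $\kappa$ and $\varepsilon$, an iteration has polylogarithmic depth apart from its gradient evaluations, and the output has at most $(2+\varepsilon)s_k$ nodes in network $k$.
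- **Output size determined by Steiner tree.** At the price of a factor $O(\varepsilon^{-1/2})$ in the error, the factor $5$ can be replaced by $1+\varepsilon$ times the ratio of any Steiner tree algorithm. This gives $\ln4+\varepsilon$ in polynomial time, and $1+\varepsilon$ in nearly linear time on planar networks. A converse shows that a smaller factor would require a better Steiner tree algorithm.
- **Parallel prize collecting.** The projections rest on a Lagrangian-multiplier-preserving $(2+\varepsilon)$-approximation for unrooted prize-collecting Steiner tree (PCST) with polynomially bounded integer lengths. To our knowledge, it is the first with nearly linear work and polylogarithmic depth.

Section II reviews earlier work, and Section III fixes the setting. Section IV presents the algorithms and theorems, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

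## II. RELATED WORK

### A. SUBGRAPH DETECTION IN ATTRIBUTED NETWORKS

Subset scanning [4], event detection through prize-collecting trees [5] and region mining in dynamic networks [6] each exploit a particular score. The framework of [1] treats general differentiable scores on several networks, and extends the single-network analysis of Zhou and Chen [7].

### B. STRUCTURED SPARSE OPTIMIZATION

Recovery from head and tail approximations, and the boosting of head approximations, are due to Hegde, Indyk and Schmidt [8]. Their graph projections [2], as used in [1], [7], have head factor $c_{\rm H}=1/\sqrt{14}$ at size $2s$ and tail factor $c_{\rm T}=\sqrt7$ at size $5s$. Later stochastic [9], variance-reduced [10] and Frank–Wolfe [11] methods change the outer iteration, but obtain constant approximation factors from the same sequential projections.

Arbitrary condition numbers have been handled by enlarging the support, for example for overlapping groups [12] and for plain sparsity [13]. Our outer iteration combines the relaxed greedy step [14] with the geometric rate of greedy selection [15]. We include its analysis for completeness and do not claim these techniques as new.

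### C. NETWORK DESIGN

Moat growing for PCST comes from [3]. Johnson, Minkoff and Phillips [16] studied its unrooted form, optimal pruning, and the splitting of a tree to meet a budget. We use all three ideas. The distributed PCST algorithm of [17] has a polynomial time bound.

The closest parallel result is that of Coupette, Montaseri and Lenzen [18], building on Lenzen and Patt-Shamir [19]. They grow moats in geometric phases with approximate shortest paths [20], and obtain $(2+\varepsilon)$-approximations for proper constrained forest problems, including Steiner tree. We borrow this phase structure. Their problems have no prizes, and prizes add a difficulty. The total prize outside the best small tree can be far larger than the prize inside it, so a head projection cannot tolerate even a $1+\varepsilon$ loss on that total. Our analysis charges every approximation error to edge lengths.

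Archer, Bateni, Hajiaghayi and Karloff [21] and Ahmadi et al. [22] obtain PCST ratios below $2$ by selecting terminals with an exact, rooted moat-growing run and passing them to a Steiner tree algorithm. A sequential trade-off between length and lost prize, of the kind in our Lemma 5, is implicit in their analyses. We follow their plan with a different selection rule, which needs only prefix sums along a walk. If no prize may be lost, the task is a quota version of $k$-MST. A recent ratio for $k$-MST is $1.94281$ [23], well above the Steiner tree ratio that we reach.

## III. PROBLEM FORMULATION

The node set $\mathbb V$, of size $N$, is partitioned into blocks $\mathbb V^1,\dots,\mathbb V^K$. Block $k$ carries an undirected graph $\mathbb G^k=(\mathbb V^k,\mathbb E^k)$ with $N_k$ nodes and an integer $1\le s_k\le N_k$. We put $|\mathbb E|=\sum_k|\mathbb E^k|$. Dependencies between blocks enter through a differentiable function $F:\mathbb R^N\to\mathbb R$.

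A node set is *connected* if it is empty or induces a connected subgraph. Define

$$\mathbb M_k=\{S\subseteq\mathbb V^k:\ S\text{ is connected},\ |S|\le s_k\}.$$

Let $\mathbb U(r)$ consist of the sets whose intersection with each $\mathbb V^k$ is a union of $r$ members of $\mathbb M_k$. A vector is *feasible* if its support is contained in a member of $\mathbb U(1)$. This includes all vectors allowed by the connected model of [1]. As in the theorems of [1], the entries are not restricted to an interval.

We write $x_S$ for $x$ with its entries outside $S$ set to zero, $\nabla_SF=(\nabla F)_S$, and $a_+=\max(a,0)$. All norms are Euclidean.

Costs are measured on a PRAM with unit-cost arithmetic and comparisons. *Work* is the number of operations, and *depth* is the parallel time. The notation $\tilde O$ hides polylogarithmic factors. The accuracy $\varepsilon\in(0,1]$ is treated as fixed in cost bounds and is explicit in error bounds.

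## IV. METHODOLOGY

### A. PRELIMINARIES

#### 1) STEINER ROUTINES

For a set $R$ within one component of a graph, let $\operatorname{St}(R)$ be the least size of a connected set containing $R$. A *$\rho$-Steiner routine* returns a connected superset of $R$ with at most $\rho\operatorname{St}(R)$ nodes. Every $\rho$-approximation for Steiner tree is such a routine, because $\rho(\operatorname{St}(R)-1)+1\le\rho\operatorname{St}(R)$.

#### 2) PARALLEL PRIMITIVES

Sorting, prefix sums, connected components, spanning forests, Euler tours and tree contraction have deterministic algorithms with nearly linear work and polylogarithmic depth [24]. We also use the following result.

*Fact 1 ([20, Theorem 1.1]): Fix $\gamma\in(0,1]$. Consider an undirected graph with polynomially bounded positive integer lengths and a set of sources. One can deterministically compute, in nearly linear work and polylogarithmic depth, a forest rooted at the sources that spans all nodes reachable from them. The forest path from each node to its root is at most $1+\gamma$ times as long as its distance to the source set.*

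The cited theorem has one source. Identifying the sources gives this form.

### B. PARALLEL GRAPH BLOCK-STRUCTURED PURSUIT

We use three projections in each block. For a vector $b$ on $\mathbb V^k$, each returns a connected set.

- **Head.** $\Omega=\mathrm{Head}_k(b)$ satisfies
$$|\Omega|\le s_k,\qquad\|b_\Omega\|^2\ge\tfrac16\max_{S\in\mathbb M_k}\|b_S\|^2. \tag{2}$$
- **Tail.** $\Psi=\mathrm{Tail}_k(b)$ satisfies
$$|\Psi|\le5s_k,\qquad\|b-b_\Psi\|^2\le4\min_{S\in\mathbb M_k}\|b-b_S\|^2. \tag{3}$$
- **Refinement.** Suppose $b$ is supported in a given connected set $U$ with $|U|\le5s_k$. Using a $\rho$-Steiner routine, $\hat\Psi=\mathrm{Refine}_k(b,U)$ satisfies
$$|\hat\Psi|\le(1+\varepsilon)\rho s_k,\qquad\|b-b_{\hat\Psi}\|^2\le\frac{40}{\varepsilon}\min_{S\in\mathbb M_k}\|b-b_S\|^2. \tag{4}$$

They are constructed in Appendix A. When applied to a vector in $\mathbb R^N$, they act on its $k$th block.

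Given the parameters $\xi,\delta$ of Definition 1 below, put

$$\mu=\frac{1-\delta}{\xi},\qquad L=\frac{1+\delta}{\xi},\qquad\kappa=\frac L\mu,\qquad m=\lceil6\kappa\rceil,\qquad r=6m+11 .$$

Algorithm 1 enlarges a working support by head projections and then shrinks it by a tail projection. It uses gradient steps in place of the exact minimization in GB-GHTP. Refinement is applied once, at the end.

**Algorithm 1** Parallel Graph Block-Structured Pursuit

*Input:* the graphs, the sizes $s_k$, the parameters $\xi,\delta,\varepsilon$, and an iteration count $i_*\ge1$.

1. Set $x^0=0$ and $\Psi=\emptyset$.
2. For $i=0,\dots,i_*-1$:
   - Set $z^0=x^i$ and $\Gamma^0=\Psi$.
   - For $t=0,\dots,6m-1$:
     - Let $\omega_t=2/(t+2)$ if $t<m$, and $\omega_t=0$ otherwise.
     - Set $y^t=(1-\omega_t)z^t+\omega_tx^i$ and $g^t=\nabla F(y^t)$.
     - Set $\Gamma^{t+1}=\Gamma^t\cup\bigcup_k\mathrm{Head}_k\big(g^t_{\mathbb V\setminus\Gamma^t}\big)$.
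     - Set $z^{t+1}=y^t-g^t_{\Gamma^{t+1}}/L$.
   - Set $\Psi=\bigcup_k\mathrm{Tail}_k(z^{6m})$ and $x^{i+1}=z^{6m}_\Psi$.
3. Compute $\hat\Psi^k=\mathrm{Refine}_k(x^{i_*},\Psi\cap\mathbb V^k)$ for all $k$.
4. Return these sets and the restriction $\hat x$ of $x^{i_*}$ to their union.

The head and tail projections call Algorithm 2. Its input is a graph $(V,E)$ with lengths $c$ and prizes $\pi\ge0$. For a tree $T$, we write $c(T)$ for its length and $\pi(T)$ for the prize of its nodes.

At the start of phase $j$, the nodes are partitioned into a family $\mathcal P_j$ of *clusters*. A cluster $C$ has a *surplus* $\sigma_j(C)\ge0$ and is *active* if this surplus is positive. An edge between two clusters is *crossing* and has a *residual length* $\ell_j$. Each cluster pays for a phase before growing in it.

**Algorithm 2** Parallel Prize-Collecting Moat Growing

1. Put $\gamma=\varepsilon/10$, $\Delta_0=\lceil2/\gamma\rceil$ and $\Delta_{j+1}=\lfloor(1+\gamma)\Delta_j\rfloor$. Multiply all lengths and prizes by $\lceil\Delta_0/\gamma\rceil$. Let $J$ be the least index with $\Delta_J>(1+\gamma)c(E)$.
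2. Start with singleton clusters, $\ell_0=c$, $\sigma_0(\{v\})=(\pi_v-\Delta_0)_+$, and an edgeless forest $\mathcal F$ on $V$.
3. For $j=0,\dots,J$:
   - (a) Contract the clusters. Apply Fact 1 with lengths $\ell_j$ and the active clusters as sources. Let $d(C)$ be the length of the forest path from $C$ to its root, or $\infty$ if there is none. Put $\psi_j(C)=(\Delta_j-d(C))_+$, and $\psi_j(u)=\psi_j(C)$ for $u\in C$.
   - (b) Call a crossing edge $uv$ *tight* if $\ell_j(uv)\le\psi_j(u)+\psi_j(v)$. Merge clusters along all tight edges to obtain $\mathcal P_{j+1}$.
   - (c) Each inactive cluster of $\mathcal P_j$ with $\psi_j>0$ selects its parent edge from (a). Each cluster with $\psi_j=0$ that has a tight edge selects one. The selected edges form trees with active roots, called *cells*. Add them to $\mathcal F$, together with tight edges, called *links*, that join the cells of each new cluster into a tree.
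   - (d) For edges that are still crossing, put $\ell_{j+1}(uv)=\ell_j(uv)-\psi_j(u)-\psi_j(v)$. For $C'\in\mathcal P_{j+1}$, put
   $$\sigma_{j+1}(C')=\Big(\sum_{C\in\mathcal P_j,\ C\subseteq C'}\sigma_j(C)-\Delta_{j+1}\Big)_+ .$$
4. Return a subtree $T$ of $\mathcal F$ that maximizes $2\pi(T)-c(T)$.

### C. THEORETICAL ANALYSIS

*Definition 1 (WRSC [1], [7]): Let $\xi>0$ and $0<\delta<1$. The function $F$ is $(\xi,\delta,\mathbb U(r))$-WRSC if, for every $Z\in\mathbb U(r)$ and all $u,v$ supported in $Z$,*

$$\|u-v-\xi\nabla_ZF(u)+\xi\nabla_ZF(v)\|\le\delta\|u-v\| .$$

The noise at $x$ is measured by $\eta(x)=\max_{Z\in\mathbb U(r)}\|\nabla_ZF(x)\|$.

*Theorem 1: Let $F$ be $(\xi,\delta,\mathbb U(r))$-WRSC, where $\delta\in(0,1)$ is arbitrary and $r=6\lceil6\kappa\rceil+11$. For every feasible $x$, the iterates of Algorithm 1 satisfy*

$$\|x^{i+1}-x\|\le\frac12\|x^i-x\|+\frac{6}{\mu}\eta(x). \tag{5}$$

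*An iteration is deterministic. It uses $O(\kappa)$ gradient evaluations, together with $\tilde O(\kappa(N+|\mathbb E|))$ further work and $\tilde O(\kappa)$ further depth.*

*Proof:* See Appendix B. □

*Remark 1:* The hypothesis compares with that of [1] as follows.

1. Unions of connected sets cannot be avoided. Take a path with more than $8s$ nodes and ends $u,v$, and let $F(z)=\frac12(z_u+z_v-1)^2+\frac12\sum_{a\ne u,v}z_a^2$. WRSC holds, with $\xi=1$ and any $\delta$, on all connected sets of at most $8s$ nodes. Yet the unit vectors at $u$ and $v$ are both feasible and both have zero gradient. We therefore read the family $\mathbb M(\mathbb G,8s)$ of [1] as containing unions, which is how the proofs there use it.
2. Our level $r$ exceeds $8$, so our hypothesis does not follow from the one stated in [1]. However, the convergence condition in [1, Remark 2] is $c_{\rm H}^2>1-(1+c_{\rm T})^{-2}$, which the projections of [2] do not meet without boosting. The boosted bound $c_{\rm H}^2=1-(13/14)^t$ meets it only for $t\ge35$, which allows head sets of $70s$ nodes. In comparison, $r=53$ when $\delta\le1/13$.
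3. We have $\eta(x)\le\sqrt r\max_{Z\in\mathbb U(1)}\|\nabla_ZF(x)\|$. For fixed $\delta$, our noise term is thus at most a constant times the term $\|(\nabla F(x))_{\rm I}\|$ of [1].

*Theorem 2: Assume the hypothesis of Theorem 1, and let $x$ be feasible.*

*(a) With a $\rho$-Steiner routine, Algorithm 1 returns connected sets with $|\hat\Psi^k|\le(1+\varepsilon)\rho s_k$, and a vector $\hat x$ supported in their union, such that*

$$\|\hat x-x\|\le\frac8{\sqrt\varepsilon}\Big(2^{-i_*}\|x\|+\frac{12}{\mu}\eta(x)\Big). \tag{6}$$

*Refinement uses $O(\log N)$ calls to the routine per block, with $\tilde O(N+|\mathbb E|)$ further work and $\tilde O(1)$ further depth.*

*(b) Suppose a gradient evaluation takes work $W_F$ and depth $D_F$. Then sizes $|\hat\Psi^k|\le(2+\varepsilon)s_k$ and the bound (6), with $16$ in place of $8$, are attained deterministically in*

$$\text{work }\ \tilde O\big(\kappa i_*(W_F+N+|\mathbb E|)\big)\qquad\text{and depth }\ O\big(\kappa i_*(D_F+\log^{O(1)}N)\big).$$

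*(c) Suppose a number $B>0$ with $B\ge\|x^{i_*}-x\|$ is supplied. In $\tilde O(N+|\mathbb E|)$ work and $\tilde O(1)$ depth, and without a Steiner routine, one can turn $x^{i_*}$ into a vector $\tilde x$ with*

$$\sum_k\operatorname{St}\big(\operatorname{supp}(\tilde x)\cap\mathbb V^k\big)\le(1+\varepsilon)\sum_ks_k,\qquad\|\tilde x-x\|\le\frac{6B}{\sqrt\varepsilon}.$$

*Proof:* See Appendix C. □

*Remark 2:* If $\eta(x)>0$ and $i_*\ge\log_2(\mu\|x\|/\eta(x))$, the error in (6) is $O(\eta(x)/(\mu\sqrt\varepsilon))$. This iteration count has the same form as in [1, Theorem 2]. Table 1 lists consequences of parts (a) and (b), after rescaling $\varepsilon$. Any better Steiner tree ratio carries over in the same way.

**TABLE 1.** Output size and cost of the projections, including refinement, for fixed $\varepsilon$.

| Method | Networks | Size factor | Work | Depth |
|---|---|---|---|---|
| GB-GHTP [1] | all | $5$ | nearly linear | nearly linear in the largest block |
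| Theorem 2(b) | all | $2+\varepsilon$ | nearly linear | polylogarithmic |
| Theorem 2(a) with [25], randomized | all | $5/3+\varepsilon$ | polynomial | polylogarithmic |
| Theorem 2(a) with [26] | all | $\ln4+\varepsilon$ | polynomial | polynomial |
| Theorem 2(a) with [27] | planar | $1+\varepsilon$ | nearly linear | nearly linear in the largest block |

The next theorem shows that the dependence on $\rho$ is necessary, even for one network and the simplest objective.

*Theorem 3: Let $K=1$. Suppose an algorithm is given a graph, a size $s$ and $F(z)=\frac12\|z-w\|^2$ with $w\in\{0,1\}^N$. Suppose it returns a connected set of at most $\rho s$ nodes and a vector $\hat x$ supported in it, such that*

$$\|\hat x-x\|\le C\|\nabla F(x)\|+\tfrac12\quad\text{for all feasible }x,$$

*where $C<\infty$ may depend on the instance. Then $O(\log N)$ calls to the algorithm give a $\rho$-Steiner routine. In particular, there is $\rho_0>1$ for which no such algorithm runs in polynomial time unless $\mathrm P=\mathrm{NP}$.*

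*Proof:* See Appendix D. □

Theorem 2(c) is consistent with this result, since it does not exhibit the connecting nodes. The depth bounds above rest on the following guarantee.

*Theorem 4: Fix $\varepsilon\in(0,1]$. Let $(V,E)$ have polynomially bounded positive integer lengths and nonnegative real prizes. Algorithm 2 is deterministic, takes $\tilde O(|V|+|E|)$ work and $\tilde O(1)$ depth, and returns a tree $T$ such that every tree $T^*$ satisfies*

$$2\pi(T)-c(T)\ge2\pi(T^*)-(2+\varepsilon)c(T^*). \tag{7}$$

*Equivalently,*

$$c(T)+2\pi(V\setminus T)\le(2+\varepsilon)c(T^*)+2\pi(V\setminus T^*). \tag{8}$$

*Proof:* See Appendix E, which is independent of the other appendices. □

## V. EXAMPLE APPLICATIONS

### A. DYNAMIC NETWORKS AND NETWORKS OF NETWORKS

Let $w$ be the observed attributes and $\mathbb E^0$ a set of dependency edges, at most $d_0\ge1$ of which meet any node. For $\lambda>0$, consider

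$$F(x)=\frac12\|x-w\|^2+\frac\lambda2\sum_{uv\in\mathbb E^0}(x_u-x_v)^2 .$$

The Hessian has its spectrum in $[1,1+2\lambda d_0]$. Hence WRSC holds on all supports with $\xi=1/(1+\lambda d_0)$ and $\delta=\lambda d_0/(1+\lambda d_0)$, which gives $\mu=1$ and $\kappa=1+2\lambda d_0$. A gradient takes $O(N+|\mathbb E^0|)$ work and $O(\log N)$ depth.

In a dynamic network, each node is tied to its copies in adjacent snapshots, so $d_0=2$. For fixed $\lambda$, a whole iteration then has polylogarithmic depth, whatever the number and size of the snapshots. We make no claim that the elevated mean scan objectives of [1] satisfy WRSC.

### B. PLANAR INFRASTRUCTURE NETWORKS

Suppose each block is planar, as in an idealized road or pipe network. The dependency edges need not preserve planarity. For the objective above with bounded $\lambda d_0$, Theorem 2(a) and [27] give connected subgraphs of at most $(1+\varepsilon)s_k$ nodes. Each iteration and the final refinement take nearly linear sequential time.

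## VI. CONCLUSIONS AND FUTURE WORK

Under WRSC on unions of $O(\kappa)$ feasible supports, block-structured optimization with connectivity constraints converges geometrically using projections of nearly linear work and polylogarithmic depth. The attainable size factor is, up to $1+\varepsilon$, the attainable ratio of a Steiner routine. We leave open whether a factor below $2$ is possible with nearly linear work and polylogarithmic depth together, and whether the factor $\varepsilon^{-1/2}$ in (6) can be reduced. Density constraints and experimental evaluation are not treated here.

## APPENDIX A LEMMAS

We work in one block $(V,E)$ with $n$ nodes, unit lengths, size bound $s$ and model $\mathbb M$. For the input vector $b$, put $p_v=b_v^2$ and

$$\Theta=\min_{S\in\mathbb M}p(V\setminus S).$$

If $b=0$, all three projections return the empty set, so assume $b\ne0$.

An Euler tour of a spanning tree of a nonempty connected set $U$ is a walk with $2|U|-1$ positions that visits all of $U$. Cut it into consecutive *segments* of $s$ positions, the last possibly shorter. This writes $U$ as a union of

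$$\Big\lceil\frac{2|U|-1}s\Big\rceil\le1+\frac{2(|U|-1)}s \tag{9}$$

members of $\mathbb M$. In particular, ten members suffice when $|U|\le5s$.

*Lemma 1: A set satisfying (2) can be computed in $\tilde O(n+|E|)$ work and $\tilde O(1)$ depth.*

*Proof:* The value $P=\max_{S\in\mathbb M}p(S)$ lies in $[p_{\max},sp_{\max}]$. For each of the $O(\log n)$ numbers $\tau=(10/9)^ap_{\max}$ in this interval, with $a$ an integer, run Algorithm 2 with accuracy $1/5$ and prizes $\pi=1.35\,sp/\tau$. Cut each resulting tree into segments, and return the segment whose node set has the largest $p$-weight.

One value of $\tau$ satisfies $0.9P\le\tau\le P$. Apply (7) to a spanning tree of an optimal set. This gives $2\pi(T)-c(T)\ge2.7s-2.2s$, that is,

$$\pi(T)\ge\frac s4\Big(1+\frac{2c(T)}s\Big).$$

By (9), some segment $\Omega$ has $\pi(\Omega)\ge s/4$. Hence $p(\Omega)\ge\tau/5.4\ge P/6$. □

*Lemma 2: Let $A\ge1$. Suppose a procedure maps each $\tau>0$ to a connected set, and whenever $\tau\ge\Theta$ this set has at most $s'$ nodes and omits $p$-weight at most $A\tau$. Then $O(\log n)$ calls give a connected set of at most $s'$ nodes that omits weight at most $2A\Theta$. The further work is $\tilde O(n)$ and the further depth is $\tilde O(1)$.*

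*Proof:* Call $\tau$ *accepted* if its set meets both bounds, which can be checked directly. A rejected value is less than $\Theta$. Let $p_{\min}$ be the least positive weight. Sort the list consisting of $\tau_0=p_{\min}/(2A)$ and all numbers $2^ap_v$ with $p_v>0$ and $0\le a\le\lceil\log_2n\rceil$. The last entry is at least $p(V)$, so it is accepted.

If $\tau_0$ is accepted, the omitted weight is below $p_{\min}$ and is therefore zero.

Otherwise $\Theta>0$. Bisection, keeping a rejected lower end and an accepted upper end, finds consecutive entries $\tau<\tau'$ with $\tau$ rejected and $\tau'$ accepted. If $v$ is the heaviest node omitted by an optimal set, then $p_v\le\Theta\le np_v$. So the list has an entry in $[\Theta,2\Theta]$. Since $\tau<\Theta$, we get $\tau'\le2\Theta$. Return the set for $\tau'$. □

*Lemma 3: A set satisfying (3) can be computed in $\tilde O(n+|E|)$ work and $\tilde O(1)$ depth.*

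*Proof:* Given $\tau$, run Algorithm 2 with accuracy $1/5$ and $\pi=5sp/(4\tau)$. If $\tau\ge\Theta$, then (8) gives

$$c(T)+2\pi(V\setminus T)\le2.2(s-1)+2.5s\le5s-1 .$$

Thus $T$ has at most $5s$ nodes and $p(V\setminus T)\le2\tau$. Apply Lemma 2 with $A=2$. □

The next lemma selects terminals that are cheap to connect. Its first inequality uses the covering argument behind the one-dimensional Hardy–Littlewood maximal inequality.

*Lemma 4: Let $p$ be supported in a given connected set $U$, and let $\theta>0$. In $\tilde O(n+|E|)$ work and $\tilde O(1)$ depth, one can find $R\subseteq U$ such that*

$$p(V\setminus R)\le4\theta|U|,\qquad\operatorname{St}(R)\le|S|+\frac{p(V\setminus S)}\theta\quad\text{for every connected }S. \tag{10}$$

*Proof:* Let $v_1,\dots,v_h$, with $h=2|U|-1$, be the walk described above. Put $q_a=p_{v_a}$ if position $a$ is the first visit to its node, and $q_a=0$ otherwise. *Keep* position $a$ if every interval $I\subseteq\{1,\dots,h\}$ containing $a$ has $q(I)\ge\theta|I|$. Let $R$ be the set of nodes at kept positions.

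Write $Q_a=\sum_{l\le a}(q_l-\theta)$, with $Q_0=0$. Position $a$ is kept exactly when $\min_{l\ge a}Q_l\ge\max_{l<a}Q_l$. So prefix computations find $R$.

Every discarded position lies in an interval with $q(I)<\theta|I|$. Take a minimal family of such intervals covering the discarded positions. No position lies in three of them, because among three intervals with a common point, one lies in the union of the other two. Their total weight is therefore at most $2\theta h$. The first visit to each node of $U\setminus R$ is discarded, which proves the first inequality.

For the second, assume $R\ne\emptyset$. Call a maximal interval of positions whose nodes avoid $S$ a *gap*. A gap $I$ containing a kept position has $|I|\le q(I)/\theta$. The gaps are disjoint and have total weight at most $p(V\setminus S)$. So the gaps containing kept positions have at most $p(V\setminus S)/\theta$ positions in total.

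If the walk meets $S$, each gap is a walk adjacent to $S$, and adding these gaps to $S$ gives a connected superset of $R$. If the walk avoids $S$, it is a single gap, and $U$ is a connected superset of $R$ with at most $p(V\setminus S)/\theta$ nodes. □

*Lemma 5: If $b$ is supported in a given connected set of at most $5s$ nodes, a set satisfying (4) can be computed with $O(\log n)$ calls to a $\rho$-Steiner routine, $\tilde O(n+|E|)$ further work and $\tilde O(1)$ further depth.*

*Proof:* Given $\tau$, apply Lemma 4 with $\theta=\tau/(\varepsilon s)$ and pass $R$ to the routine. The omitted weight is at most $20\tau/\varepsilon$. If $\tau\ge\Theta$, then $\operatorname{St}(R)\le(1+\varepsilon)s$, so the result has at most $(1+\varepsilon)\rho s$ nodes. Apply Lemma 2 with $A=20/\varepsilon$. □

## APPENDIX B PROOF OF THEOREM 1

*Proof:* Fix an iteration $i$, and choose $S\in\mathbb U(1)$ containing the support of $x$. By (9), $\Gamma^0\in\mathbb U(10)$. Each inner step adds one member of $\mathbb M_k$ in block $k$, so $Z=\Gamma^{6m}\cup S$ belongs to $\mathbb U(r)$. The vectors $x^i$, $y^t$ and $z^t$ are supported in $\Gamma^t$.

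For $u,v$ supported in $Z$, WRSC and the Cauchy–Schwarz inequality give

$$\mu\|u-v\|^2\le\langle\nabla F(u)-\nabla F(v),u-v\rangle\le L\|u-v\|^2.$$

Integrating along a segment yields

$$\frac\mu2\|u-v\|^2\le F(u)-F(v)-\langle\nabla F(v),u-v\rangle\le\frac L2\|u-v\|^2 . \tag{11}$$

Put $D=\|x^i-x\|$, $h_t=F(z^t)-F(x)$ and $\nu_t=\|g^t_{\Gamma^t\cup S}\|$. Summing (2) over the blocks gives

$$\|g^t_{\Gamma^{t+1}}\|^2\ge\|g^t_{\Gamma^t}\|^2+\tfrac16\|g^t_{S\setminus\Gamma^t}\|^2\ge\tfrac16\nu_t^2 .$$

The upper bound in (11) then gives

$$F(z^{t+1})\le F(y^t)-\frac{\nu_t^2}{12L}. \tag{12}$$

*Steps $t<m$.* By convexity on vectors supported in $Z$,

$$(1-\omega_t)F(z^t)+\omega_tF(x)\ge F(y^t)+\omega_t\langle g^t,x-x^i\rangle\ge F(y^t)-\omega_tD\nu_t .$$

Combining this with (12) and maximizing over $\nu_t$, we obtain

$$h_{t+1}\le(1-\omega_t)h_t+3L\omega_t^2D^2.$$

Since $\omega_0=1$, we have $h_1\le3LD^2$. The inequality $\frac t{t+1}+\frac1{t+2}\le1$ gives, by induction, $h_t\le12LD^2/(t+1)$ for $1\le t\le m$. In particular, $h_m\le2\mu D^2$.

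*Steps $t\ge m$.* Now $y^t=z^t$, and $x-z^t$ is supported in $\Gamma^t\cup S$. The lower bound in (11) gives $h_t\le\nu_t^2/(2\mu)$. By (12), $h_{t+1}\le(1-\frac1{6\kappa})h_t$, whatever the sign of $h_t$. Therefore

$$h_{6m}\le2e^{-5}\mu D^2\le\mu D^2/72 .$$

*Tail projection.* Let $\zeta=\|z^{6m}-x\|$. By (11), $\frac\mu2\zeta^2\le h_{6m}+\eta(x)\zeta$, and so

$$\zeta\le D/6+2\eta(x)/\mu.$$

Summing (3) over the blocks gives $\|x^{i+1}-z^{6m}\|\le2\|z^{6m}-z^{6m}_S\|\le2\zeta$. Hence $\|x^{i+1}-x\|\le3\zeta$, which proves (5).

The iteration uses $6m$ gradients, $6m$ rounds of head projections and one round of tail projections. The blocks are processed simultaneously, so Lemmas 1 and 3 give the cost bounds. □

## APPENDIX C PROOF OF THEOREM 2

*Proof:* Put $b=x^{i_*}$, and choose $S\in\mathbb U(1)$ containing the support of $x$. Iterating (5) from $x^0=0$ gives

$$\|b-b_S\|\le\|b-x\|\le2^{-i_*}\|x\|+12\eta(x)/\mu .$$

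(a) Each block of $b$ is supported in the connected set returned by the last tail projection, so Lemma 5 applies. Summing (4) over the blocks gives $\|\hat x-b\|\le\sqrt{40/\varepsilon}\,\|b-x\|$. Since $1+\sqrt{40/\varepsilon}\le8/\sqrt\varepsilon$, (6) follows. The size and cost bounds are those of Lemma 5.

(b) A deterministic $(2+\varepsilon/4)$-Steiner routine with nearly linear work and polylogarithmic depth is given in [18]. It also follows from Theorem 4 with accuracy $\varepsilon/4$, as follows. In a graph with $n$ nodes, give prize $2n$ to each terminal and $0$ to the other nodes. Apply (8) to an optimal Steiner tree. The right side is below $3n$, so no terminal is omitted, and the length is within a factor $2+\varepsilon/4$ of optimal.

Now apply (a) with $\varepsilon/4$, and note that $(1+\varepsilon/4)(2+\varepsilon/4)\le2+\varepsilon$. The costs follow from Theorem 1 and part (a).

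(c) Put $s=\sum_ks_k$, and apply Lemma 4 in every block with the common value $\theta=B^2/(\varepsilon s)$. Let $\tilde x$ be the restriction of $b$ to the union of the resulting sets $R^k$. Summing (10) gives

$$\sum_k\operatorname{St}(R^k)\le s+\frac{\|b-b_S\|^2}\theta\le(1+\varepsilon)s,\qquad\|\tilde x-b\|^2\le20\theta s=\frac{20B^2}\varepsilon .$$

Finally, $1+\sqrt{20/\varepsilon}\le6/\sqrt\varepsilon$. □

## APPENDIX D PROOF OF THEOREM 3

*Proof:* Let $R$ be a nonempty terminal set within one component, and let $w$ be its indicator vector. Call $s$ *successful* if the set returned for $s$ contains $R$. If $s\ge\operatorname{St}(R)$, then $w$ is feasible and $\nabla F(w)=0$. So $\|\hat x-w\|\le1/2$, and $s$ is successful.

Declare $0$ unsuccessful. Bisection on $\{0,\dots,N\}$ finds a successful $s$ for which $s-1$ is unsuccessful. Then $s\le\operatorname{St}(R)$, and the returned set is a connected superset of $R$ with at most $\rho\operatorname{St}(R)$ nodes.

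For the last assertion, Steiner tree with edge lengths $1$ and $2$ is MAX SNP-hard [28]. It is therefore NP-hard to approximate within some constant greater than $1$ [29]. Let $\mathrm{OPT}\ge1$ be the optimum of such an instance, and replace each edge of length $l$ by a path of $tl$ unit edges. Then $\operatorname{St}(R)=t\cdot\mathrm{OPT}+1$.

Take a spanning tree of the set returned by a $\rho$-Steiner routine, and repeatedly delete nonterminal leaves. What remains corresponds to a Steiner tree of the original instance of length at most $\rho(1+1/t)\mathrm{OPT}$. A large constant $t$ completes the proof. □

## APPENDIX E PROOF OF THEOREM 4

*Proof:* Inequality (7) is invariant under the scaling in Step 1, so we use the scaled values. They satisfy

$$\Delta_0\le\gamma c(e)\ \text{ for all }e\in E,\qquad(1+\gamma/2)\Delta_j\le\Delta_{j+1}\le(1+\gamma)\Delta_j . \tag{13}$$

An edge that remains crossing after a phase was not tight in it. Residual lengths therefore remain positive integers.

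**1) Structure of a phase.** If an inactive cluster has $\psi_j>0$, then so does its parent. The length of its parent edge is the difference of the two values, so this edge is tight. If a cluster with $\psi_j=0$ selects a tight edge $e$, the other end has $\psi_j\ge\ell_j(e)>0$.

The selected edges thus form trees rooted at the active clusters, as asserted in Step 3(c). An active cluster may form a cell on its own. Both ends of every tight edge lie in cells. In both cases above, the definition of $\psi_j$ shows that

$$\text{the path from $C$ to the root of its cell has $\ell_j$-length at most }\Delta_j-\psi_j(C). \tag{14}$$

Since a link is tight, it has length at most $2\Delta_j$ together with the root paths of its two ends.

Call the clusters of $\mathcal P_j$ inside $C'\in\mathcal P_{j+1}$ its *children*. There are two possibilities.

- $C'$ is *idle*: it is an unchanged inactive cluster with $\psi_j=0$.
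- $C'$ is *grown*: it has $a\ge1$ active children, whose cells are joined by $a-1$ links into a tree on all its children.

By induction, $\mathcal F$ induces a spanning tree on every cluster.

**2) Surplus certifies a profitable subtree.** Put $t_j=\sum_{l<j}\Delta_l$ and $Y_j(u)=\sum_{l<j}\psi_l(u)$. Every edge that is crossing at the start of phase $j$ satisfies

$$c(uv)=\ell_j(uv)+Y_j(u)+Y_j(v). \tag{15}$$

Let $\beta_j(C)=\sigma_j(C)+\Delta_j$ if $C$ is active, and $\beta_j(C)=0$ otherwise.

*Claim.* Let $C\in\mathcal P_j$, and let $u_1,\dots,u_q$ be a list of nodes of $C$, with repetitions allowed. Assume $q\ge2$ if $C$ is inactive, and allow any $q\ge0$ if $C$ is active. Then some nonempty subtree $T$ of $\mathcal F$ inside $C$ contains the listed nodes and satisfies

$$c(T)+\sum_{l=1}^qY_j(u_l)+2\beta_j(C)\le2\pi(T)+(q-2)t_j . \tag{16}$$

We use induction on $j$. For $j=0$, the claim says $\beta_0(\{v\})\le\pi_v$, which holds. For an idle cluster of $\mathcal P_{j+1}$, the left side is unchanged, and the right side does not decrease because $q\ge2$.

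Let $C'$ be grown, with $a$ active children, and take any list of $q\ge0$ nodes in $C'$. In the tree on its children, let $Q$ be the smallest subtree containing all active children and all children with a listed node. The links, the root paths of their ends and the root paths of the listed nodes together connect all these children. By (14),

$$\ell_j(Q)+\sum_{l=1}^q\psi_j(u_l)\le2(a-1)\Delta_j+q\Delta_j . \tag{17}$$

Give each child in $Q$ its own list. It consists of the entries $u_l$ in that child and, for each incident edge of $Q$, the endpoint in that child. An inactive child receives at least two entries. Indeed, $Q$ also contains an active child, and by minimality an inactive leaf of $Q$ contains a listed node. So the induction hypothesis applies to every child in $Q$.

Join the resulting trees by the edges of $Q$ to form $T$. If $Q$ has $f$ vertices, the lists have total length $q+2(f-1)$. The coefficients of $t_j$ therefore sum to $q+2(f-1)-2f=q-2$. Summing (16) over these children and using (15), we get

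$$c(T)-\ell_j(Q)+\sum_{l=1}^qY_j(u_l)+2\sum_{C\subseteq C'}\sigma_j(C)+2a\Delta_j\le2\pi(T)+(q-2)t_j .$$

The sum over $C$ runs over all children, since those outside $Q$ have zero surplus. Adding (17) gives

$$c(T)+\sum_{l=1}^qY_{j+1}(u_l)+2\sum_{C\subseteq C'}\sigma_j(C)\le2\pi(T)+(q-2)t_{j+1}. \tag{18}$$

Step 3(d) implies $\beta_{j+1}(C')\le\sum_{C\subseteq C'}\sigma_j(C)$, which proves the claim. Note that (18) holds for every grown cluster and every $q\ge0$, even if the cluster has become inactive.

**3) A good comparison tree creates surplus.** If $T^*$ is a single node, it is a subtree of $\mathcal F$ and (7) is immediate. Assume that $T^*$ has an edge. Let $\Phi_j$ be the total surplus of the clusters of $\mathcal P_j$ that meet $T^*$. Let $\Lambda_j$ be the total residual length of the edges of $T^*$ that are crossing at the start of phase $j$.

Suppose $T^*$ is not contained in one cluster of $\mathcal P_{j+1}$. Let $n_j$ count the clusters of $\mathcal P_{j+1}$ that have an active child meeting $T^*$. We show that

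$$\Phi_{j+1}\ge\Phi_j-n_j\Delta_{j+1},\qquad\Lambda_j-\Lambda_{j+1}\ge\frac{n_j\Delta_j}{1+\gamma}. \tag{19}$$

Every positive term of $\Phi_j$ belongs to a child of one of these $n_j$ clusters. So the first inequality follows from Step 3(d).

For the second, let $C'$ be one of these clusters. Follow a path in $T^*$ from an active child of $C'$ until it first leaves $C'$, along an edge $uv$ with $u\in C'$. Let $\lambda$ be the total $\ell_j$-length of the crossing edges on this path before $uv$. These edges lie inside $C'$ and stop being crossing.

The cluster of $u$ in $\mathcal P_j$ is within distance $\lambda$ of a source. By Fact 1, $\psi_j(u)\ge(\Delta_j-(1+\gamma)\lambda)_+$. Attribute to $C'$ the decrease

$$\lambda+\psi_j(u)\ge\lambda+\big(\Delta_j-(1+\gamma)\lambda\big)_+\ge\frac{\Delta_j}{1+\gamma}.$$

No decrease is attributed twice. An edge inside a new cluster is used only for that cluster, and an edge $uv$ that remains crossing loses both $\psi_j(u)$ and $\psi_j(v)$. This proves (19).

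By (13) and (19), the quantity $\Phi_j-(1+\gamma)^2\Lambda_j$ does not decrease as long as $T^*$ meets more than one cluster. Let $W$ be its initial value. The tree $T^*$ has at most twice as many nodes as edges, so (13) gives $\Phi_0\ge\pi(T^*)-2\gamma c(T^*)$. Hence

$$2W\ge2\pi(T^*)-\big(4\gamma+2(1+\gamma)^2\big)c(T^*)\ge2\pi(T^*)-(2+\varepsilon)c(T^*). \tag{20}$$

It remains to find a subtree of $\mathcal F$ with $2\pi(T)-c(T)\ge2W$. If $W\le0$, any single node will do.

Let $W>0$. Whenever $T^*$ meets more than one cluster of $\mathcal P_j$, we have $\Phi_j\ge W>0$, so an active cluster meets $T^*$. If $T^*$ still met more than one cluster of $\mathcal P_{J+1}$, then (19) would give $\Lambda_J\ge\Delta_J/(1+\gamma)>c(E)$, which is impossible.

So there is a first phase $j\le J$ after which $T^*$ lies in a single cluster $C'$. The children of $C'$ have total surplus at least $\Phi_j\ge W>0$, and thus $C'$ is grown. Inequality (18) with $q=0$ gives a subtree with $2\pi(T)-c(T)\ge2W$. Step 4 returns a subtree at least as good, so (20) proves (7). Subtracting both sides of (7) from $2\pi(V)$ gives (8).

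**4) Work and depth.** By (13), there are $O(\log|V|)$ phases for fixed $\varepsilon$. Each uses Fact 1 once and a constant number of the standard primitives. For Fact 1 we keep only the shortest of any parallel edges. We also pad the contracted graph to $|V|$ nodes with dummy leaves, so that its lengths are polynomial in its size.

For Step 4, root each tree of $\mathcal F$. The best value of a subtree with top node $v$ satisfies

$$\operatorname{val}(v)=2\pi_v+\sum_{u\text{ child of }v}\big(\operatorname{val}(u)-c(uv)\big)_+ .$$

Maps of the form $z\mapsto\max(\alpha,z+\alpha')$ are closed under composition and under adding constants. Tree contraction therefore computes all these values in nearly linear work and polylogarithmic depth. An optimal subtree consists of a node of largest value and the descendants reached from it through positive terms of the recurrence. One connected-components computation extracts it. □
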